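\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\CE}{\mathsf C}
\newcommand{\A}{\mathfrak A}
\newcommand{\GG}{\mathsf G}
\newcommand{\ua}{{\underline{\alpha}}}
\newcommand{\uR}{{\underline{R}}}

\begin{document}

\title{Mixed-order R\'enyi divergences characterise large-sample majorisation with classical side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the divergences that govern large-sample majorisation in the presence of classical side information. An experiment consists of $d+1$ probability distributions with common support on a finite alphabet, and a prescribed non-empty subset of them may be averaged when side information is discarded. We consider exponential averages, over the side information, of mixtures of multivariate R\'enyi divergences of different orders, and find exactly when they obey the data processing inequality. These mixed-order divergences generate all additive monotone conditional divergences. Their ratios give the optimal rate of exact conversion from any source whose $d+1$ conditional distributions are distinct and whose non-averaged distributions do not depend on the side information. The same theorems hold for density matrices with common support and classical side information, in terms of the spectrum of unconditional quantum divergences. This answers a question of Ducuara, Haapasalo, and Takakura: their conditional divergences can overestimate the rate by an arbitrarily large factor, and so can mixtures of any bounded number of orders. Their betting values are nevertheless complete for long-run gambling. All risk-averse isoelastic gamblers prefer one multi-lottery game to another if and only if, with an arbitrarily small fee per race on the second game and sufficiently many races, all gamblers with increasing concave utility do.
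\end{abstract}

\maketitle

\section{Introduction}

Information can be valued by what it earns or by what it can simulate. The first approach goes back to Kelly's analysis of horse races \cite{Kelly}, which Bleuler, Lapidoth, and Pfister (BLP) extended to gamblers with isoelastic utility \cite{BLP}. The second is due to Blackwell \cite{Blackwell}: one statistical experiment majorises another if a single channel converts each of its distributions into the corresponding distribution of the other.

Without side information, both approaches lead to the same quantities. For probability mass functions (PMFs) $P=(p^{(0)},\ldots,p^{(d)})$, these are the multivariate R\'enyi divergences
\begin{equation}\label{eq:Dalpha}
D_\ua(P)=\frac{1}{\alpha_\star-1}\log\sum_x\prod_{k=0}^d p^{(k)}(x)^{\alpha_k},
\qquad \alpha_\star=\max_k\alpha_k .
\end{equation}
Here $\sum_k\alpha_k=1$, and either (i) $0\le\alpha_k<1$ for all $k$, or (ii) one order exceeds $1$ and the others are non-positive. Together with their limits, they govern majorisation between many independent copies. This was proved by Mu, Pomatto, Strack, and Tamuz for $d=1$ \cite{MPST}, and by Farooq, Fritz, Haapasalo, and Tomamichel for all $d$ \cite{FFHT}. They also generate all additive monotone divergences and determine conversion rates \cite{Haap,Haap2,Bal}.

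Ducuara, Haapasalo, and Takakura \cite{DHT} identified $D_\ua$ with the value of a betting game with $d$ lotteries. To include side information $G$ they introduced
\begin{equation}\label{eq:DHT}
D_{\ua,\beta}=\frac{\beta}{\alpha_\star-1}\log\sum_g p_G(g)\Big(\sum_x\prod_{k=0}^d p^{(k)}(x|g)^{\alpha_k}\Big)^{1/\beta},
\end{equation}
where the betting game selects $\beta=\alpha_0$. They proved two data processing inequalities for this quantity and asked whether it, too, characterises a large-sample order.

The closest earlier work is the characterisation of conditional entropies by Rubboli, Haapasalo, and Tomamichel \cite{RHT}. It concerns one PMF compared with a fixed reference, as in conditional majorisation \cite{GGH} and conditioned thermal operations \cite{NG}. They showed that exponential averages of mixtures of R\'enyi entropies form a complete family. We borrow from them the shape of our divergences and the use of Fritz's theory of preordered semirings \cite{Fritz}. Their theorem does not cover several references, references that are themselves averaged over the side information, or quantum states. It does allow vanishing probabilities, whereas our majorisation results assume a common support, as in \cite{DHT}.

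In this work we answer the question of \cite{DHT} for every $d$ and every choice of the distributions that may be averaged. The main task is to decide which mixtures of divergences remain monotone when side information is discarded. We do so by perturbing many copies of an experiment according to the empirical type. This moves different elementary divergences independently and reduces the problem to the sign of one quadratic form. The argument uses only direct sums and tensor products, so it also applies to quantum states.

\subsection{Organisation and summary of results}

Section~\ref{s:prelim} defines conditional majorisation for finite classical or quantum experiments with common support and classical side information. In Section~\ref{s:dpi} we introduce mixed-order divergences and find their exact range of data processing (Result~\ref{r:dpi}). Section~\ref{s:large} shows that they govern catalytic conversion and, for sources satisfying a separation condition, large-sample conversion and its rate (Result~\ref{r:rate}). They generate every conditional divergence (Result~\ref{r:all}), and no bounded number of orders suffices (Result~\ref{r:gap}). In Section~\ref{s:bet} we show that the betting values of \cite{DHT} characterise a different order, namely the unanimous long-run preference of risk-averse gamblers up to an arbitrarily small fee (Result~\ref{r:bet}). Section~\ref{s:end} concludes, and the appendices contain the proofs.

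\section{Multivariate R\'enyi divergences and conditional experiments}\label{s:prelim}

\subsection{Notation}

Alphabets and dimensions are finite, $d\ge1$, and $K=\{0,\ldots,d\}$. For a random variable $Z$ with finitely many values, put
\[
\CE_t[Z]=\frac1t\log\E\, e^{tZ}.
\]
At $t=0,+\infty,-\infty$ this means the expectation, the maximum, and the minimum of $Z$. The quantity $\CE_t$ is non-decreasing in $t$ and additive on independent variables, and it has the tower property of conditional expectations.

A \emph{tuple} $x=(x^{(k)})_{k\in K}$ consists of non-zero positive semidefinite matrices with a common support. We identify tuples that differ by a change of basis or by zero blocks. An \emph{experiment} is a tuple whose entries have unit trace. We treat two theories at once. In the \emph{classical} theory the matrices are diagonal and channels are stochastic maps. In the \emph{quantum} theory channels are completely positive and trace preserving.

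Direct sums, tensor products, and channels act entrywise, and $x\succeq y$ means that some channel maps $x$ to $y$. For $c\in\R_{>0}^K$ we write $c\cdot x=(c_kx^{(k)})_k$. The one-outcome experiment is $\mathbf 1$. For $\lambda>0$, the classical experiment $V_\lambda$ on the alphabet $K$ has entries $(1+\lambda\delta_{jk})/(d+1+\lambda)$.

\subsection{Unconditional divergences}

A \emph{divergence} is a real function on experiments that is additive under tensor products and monotone under $\succeq$. The \emph{elementary} classical divergences are the $D_\ua$, called \emph{temperate}, and their limits of \emph{tropical} and \emph{Kullback--Leibler (KL)} type,
\[
\max_x\log\frac{p^{(l)}(x)}{\prod_{k\neq l}p^{(k)}(x)^{\gamma_k}},
\qquad
\sum_{k\ne l}\gamma_kD_{\rm KL}\big(p^{(l)}\big\|p^{(k)}\big).
\]
Here $\gamma$ is a PMF on $K\setminus\{l\}$. We call $l$ the \emph{leader}. The leader of $D_\ua$ is an index with $\alpha_l=\alpha_\star$. For a temperate divergence put $\kappa=\alpha_\star-1$ and $b_k=\alpha_k/\kappa$. For the other two types put $b_l=1$ and $b_k=-\gamma_k$ for $k\neq l$. The following facts come from \cite{Fritz,FFHT,Haap}, as explained in Appendix~\ref{a:semi}.

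\begin{prop}[\emph{Elementary divergences}]\label{p:elem}
In either theory there is a set $\A$ of pairwise non-proportional divergences, compact under pointwise convergence, such that every divergence equals $D_\mu=\int_\A\Delta\,d\mu(\Delta)$ for a finite positive Radon measure $\mu$. In the classical theory $\A$ is the list above. In the quantum theory each $\Delta\in\A$ restricts to a member of that list, whose type and parameters it inherits. Each $\Delta\in\A$ extends to a monotone, tensor-additive function on tuples with
\begin{equation}\label{eq:rules}
\Delta(c\cdot x)=\Delta(x)+\sum_kb_k\log c_k,
\qquad
\Delta\Big(\bigoplus_ix_i\Big)=
\begin{cases}
\kappa^{-1}\log\sum_ie^{\kappa\Delta(x_i)}&\text{(temperate)},\\
\max_i\Delta(x_i)&\text{(tropical)},\\
\sum_i\Delta(x_i)\Tr x_i^{(l)}\big/\sum_i\Tr x_i^{(l)}&\text{(KL)}.
\end{cases}
\end{equation}
\end{prop}

We call the members of $\A$ elementary in both theories. We will not need an explicit list in the quantum case. See \cite{Haap} for examples and \cite{Qchar} for recent work on pairs of states.

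\subsection{Conditional experiments}

Fix a non-empty set $I\subseteq K$ of \emph{informed} entries. These are the entries that may be averaged when side information is discarded.

\begin{definition}[\emph{Conditional majorisation}]\label{d:order}
A \emph{conditional experiment} $E=(p_G,P_g)$ consists of a PMF $p_G$ with full support and an experiment $P_g=(p_g^{(k)})_k$ for each $g$. For $E'=(q_H,Q_h)$ we write $E\succeq_IE'$ if there are a coupling $\pi(g,h)$ of $p_G$ and $q_H$ and channels $T_{gh}$ such that
\begin{equation}\label{eq:order}
\sum_g\pi(g|h)\,T_{gh}\big(p_g^{(k)}\big)=q_h^{(k)}\quad(k\in I),
\qquad
T_{gh}\big(p_g^{(k)}\big)=q_h^{(k)}\quad(k\notin I,\ \pi(g,h)>0).
\end{equation}
A \emph{conditional divergence} is a real function on conditional experiments that is additive under independent products and monotone under $\succeq_I$.
\end{definition}

In words, one draws $h$ given $g$, applies a channel controlled by both, and forgets $g$. For $I=\{0\}$, the operations of \cite[Props.~1 and 2]{DHT} are of this form. Conversely, they implement these three steps whenever the references of $E$ and $E'$ do not depend on the side information. For $I=K$ side information may be processed without restriction.

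\section{Mixed-order R\'enyi divergences and data processing}\label{s:dpi}

\begin{definition}[\emph{Mixed-order conditional R\'enyi divergence}]
For a non-zero finite positive Radon measure $\mu$ on $\A$ and $t\in[-\infty,\infty]$, let
\begin{equation}\label{eq:mixed}
\DD_{\mu,t}(E)=\CE_t\big[D_\mu(P_G)\big]=\frac1t\log\sum_gp_G(g)\exp\Big(t\int_\A\Delta(P_g)\,d\mu(\Delta)\Big).
\end{equation}
\end{definition}

These quantities are always additive. To say when they are monotone, we single out two subsets of $\A$. The set $\A_1$ consists of the KL-type elements with leader in $I$. The set $\A_>$ consists of the elements with leader in $I$ that are tropical, or temperate with $\alpha_\star>1$. Define the \emph{tolerance}
\[
\tau(\Delta)=-\sum_{k\in I}b_k\quad(\Delta\notin\A_1),\qquad\tau(\Delta)=+\infty\quad(\Delta\in\A_1).
\]
For example, $\tau(D_\ua)=\sum_{k\in I}\alpha_k/(1-\alpha_\star)$. The tolerance is non-positive on $\A_>$ and non-negative elsewhere.

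\begin{result}[\emph{Exact range of data processing}]\label{r:dpi}
In either theory, $\DD_{\mu,t}$ is monotone under $\succeq_I$ if and only if one of the following holds, where $T=\int\tau\,d\mu$:
\begin{itemize}
\item[(A)] $\mu(\A_>)=0$ and $t\ge-1/T$;
\item[(B)] the restriction of $\mu$ to $\A_>$ is a non-zero mass at a single point, $t>0$, and $T\le-1/t$.
\end{itemize}
Here $1/0=\infty$ and $1/\infty=0$. We call such pairs $(\mu,t)$ \emph{admissible}.
\end{result}

The proof is in Appendix~\ref{a:dpi}. Tolerances add, and at most one ingredient may come from $\A_>$. This parallels the rule of Debreu and Koopmans for quasiconvex sums of functions of separate variables \cite{DK}, and Wilson's addition of risk tolerances in a syndicate \cite{Wilson}. In our case all summands are functions of the \emph{same} experiment, and the proof shows that they can nonetheless be varied separately.

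The quantity \eqref{eq:DHT} corresponds to a unit mass at $D_\ua$ and $t=(\alpha_\star-1)/\beta$, which gives the following.

\begin{corollary}[\emph{Data processing for a single order}]
Let $\beta>0$ and $a=\sum_{k\in I}\alpha_k$. For orders of kind (i), $D_{\ua,\beta}$ is monotone under $\succeq_I$ if and only if $\beta\ge a$. For orders of kind (ii), it is monotone if and only if the leader is outside $I$ or $\beta\le a$.
\end{corollary}

For $I=\{0\}$, the value $\beta=\alpha_0$ selected by betting is therefore the endpoint of the allowed range.

The classical mixed-order divergences also have a betting interpretation. Suppose that $\mu$ puts masses $m_i$ on temperate divergences $\Delta_i$. By \cite[Cor.~3]{DHT}, $w_i(g)=e^{\Delta_i(P_g)}$ is the certainty equivalent, given $g$, of the fair multi-lottery game in which the leader of $\Delta_i$ describes the race and the other entries set the odds. For finite $t\ne0$ we have $e^{t\DD_{\mu,t}}=\E\prod_iw_i(G)^{tm_i}$. This is a multi-commodity isoelastic evaluation whose commodities are themselves values of multi-lottery games.

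\section{Mixed-order R\'enyi divergences and large-sample majorisation}\label{s:large}

Let $r(E\to E')$ be the supremum of all $r\ge0$ such that $E^{\otimes n}\succeq_IE'^{\otimes\lceil rn\rceil}$ for all large $n$. We call $E$ \emph{separating} if its entries outside $I$ do not depend on $g$, and for all $k\ne l$ there is a $g$ with $p_g^{(k)}\ne p_g^{(l)}$.

\begin{result}[\emph{Large-sample and catalytic conversion}]\label{r:rate}
Let $E$ and $E'$ be conditional experiments in either theory.
\begin{itemize}
\item[(a)] If $E^{\otimes n}\succeq_IE'^{\otimes n}$ for some $n\ge1$, or $E\otimes F\succeq_IE'\otimes F$ for some conditional experiment $F$, then $\DD_{\mu,t}(E)\ge\DD_{\mu,t}(E')$ for all admissible pairs.
\item[(b)] If all these inequalities are strict, then such a catalyst $F$ exists. If in addition $E$ is separating, then $E^{\otimes n}\succeq_IE'^{\otimes n}$ for all large $n$.
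\item[(c)] If $E$ is separating, then
\begin{equation}\label{eq:rate}
r(E\to E')=\inf\left\{\frac{\DD_{\mu,t}(E)}{\DD_{\mu,t}(E')}:(\mu,t)\text{ admissible},\ \DD_{\mu,t}(E')>0\right\}.
\end{equation}
\end{itemize}
\end{result}

\begin{result}[\emph{General form of conditional divergences}]\label{r:all}
In either theory, the admissible $\DD_{\mu,t}$ with $D_\mu(V_1)=1$ form a compact set under pointwise convergence. The conditional divergences are exactly the integrals of these functions against finite positive Radon measures on this set.
\end{result}

Both results are proved in Appendix~\ref{a:rate}. They are fully explicit in the classical theory. In the quantum theory they reduce the conditional problem to the unconditional one, and they become explicit in the following case.

\begin{corollary}[\emph{Quantum source and classical target}]
Let $d=1$, let $E$ be quantum and separating, and let $E'$ be classical. Then in \eqref{eq:rate} it suffices to mix the sandwiched divergences $\widetilde D_\alpha(p^{(0)}\|p^{(1)})$ and $\widetilde D_\alpha(p^{(1)}\|p^{(0)})$ with $\alpha\in[1/2,\infty]$.
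\end{corollary}

Indeed, these divergences are elementary, and they are the smallest additive monotone extensions of their classical restrictions \cite[Ch.~4]{Tom}. Replace each $\Delta$ by the sandwiched divergence with the same restriction. This preserves admissibility and $\DD_{\mu,t}(E')$, and it cannot increase $\DD_{\mu,t}(E)$.

One may hope that the single-order family \eqref{eq:DHT} gives at least an approximation to the rate. This fails already for one bookmaker.

\begin{result}[\emph{No bounded number of orders suffices}]\label{r:gap}
Let $d=1$, $m\ge1$, and $\eta>0$. There are classical conditional experiments $E$ and $E'$, with one common reference PMF $p^{(1)}$ independent of the side information, such that:
\begin{itemize}
\item[(a)] $\DD_{\mu,t}(E)\ge\DD_{\mu,t}(E')$ for every $t$ and every $\mu$ supported on at most $m$ points, and in particular $D_{\ua,\beta}(E)\ge D_{\ua,\beta}(E')$ for all $\ua$ and $\beta$;
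\item[(b)] $r(E\to E')<\eta$, for every choice of $I$.
\end{itemize}
\end{result}

The proof is in Appendix~\ref{a:gap}. A single order sees only the law of one random variable $\Delta(P_G)$. Conversion also depends on whether different orders are large for the same value of $G$.

\section{Betting games with multiple lotteries and general risk aversion}\label{s:bet}

We now identify the large-sample order that the betting values of \cite{DHT} do characterise. A \emph{game} $\GG$ consists of a joint PMF $p_{XG}$ of the winner and the side information, together with positive odds $o^{(1)},\ldots,o^{(d)}$. Here $p_{XG}$ may have zeros and the odds need not be fair. Conditional PMFs $\vec B=(B^{(1)},\ldots,B^{(d)})$ of bets produce the wealth vector $\vec W$ with $W_k=B^{(k)}(X|G)\,o^{(k)}(X)$.

Let $\mathcal U$ be the set of all concave functions $u\colon\R_{>0}^d\to\R$ that are non-decreasing in each argument. With suprema over strictly positive bets, define
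\[
U_u(\GG)=\sup_{\vec B}\E\,u(\vec W),
\qquad
w^{\rm ICE}_\uR(\GG)=\sup_{\vec B}\Big(\E\prod_kW_k^{1-R_k}\Big)^{1/\sum_k(1-R_k)} .
\]
The second quantity is the optimal isoelastic certainty equivalent. We take the risk-aversion vectors $\uR\ne(1,\ldots,1)$ considered in \cite{DHT}, which satisfy
\begin{equation}\label{eq:R}
R_k\ge1\text{ for all }k,\qquad\text{or}\qquad 0<R_k<1\text{ for all }k\text{ and }\sum_kR_k>d-1 .
\end{equation}
Suppose that the odds are fair, $o^{(k)}=1/p^{(k)}$, and write $R_k=1+\alpha_k/\alpha_0$. The calculation in \cite{DHT} then gives $\log w^{\rm ICE}_\uR=\frac{\alpha_\star-1}{\alpha_0-1}D_{\ua,\alpha_0}$. The prefactor is positive and equals one when $\alpha_0$ is the largest order.

In $\GG^{\otimes n}$ the gambler sees the side information of $n$ independent races and then bets on the sequence of winners at the product odds. The game $\GG_\epsilon$ is $\GG$ with all odds multiplied by $1-\epsilon$, that is, with a fee on each race.

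\begin{result}[\emph{Isoelastic gamblers decide for all risk-averse gamblers}]\label{r:bet}
For two games with $d$ lotteries the following are equivalent:
\begin{itemize}
\item[(a)] $w^{\rm ICE}_\uR(\GG)\ge w^{\rm ICE}_\uR(\GG')$ for all $\uR\ne(1,\ldots,1)$ satisfying \eqref{eq:R};
\item[(b)] for every $\epsilon\in(0,1)$ there is an $n_0$ such that $U_u(\GG^{\otimes n})\ge U_u\big((\GG'_\epsilon)^{\otimes n}\big)$ for all $n\ge n_0$ and all $u\in\mathcal U$.
\end{itemize}
\end{result}

The proof is in Appendix~\ref{a:bet}. The threshold $n_0$ is uniform in $u$, and no regular variation of $u$ is required, in contrast with turnpike theorems \cite{HR}. Large-sample comparisons of fixed lotteries were obtained in \cite{Fritz2,MPST2}. Here each gambler also optimises a strategy across all the races.

The result applies to state betting in any general probabilistic theory. Fix an ensemble $\{p(x),\omega_x\}$ and the odds. A measurement $\{m_g\}$ applied to each received state defines a game with $p_{XG}(x,g)=p(x)\langle m_g,\omega_x\rangle$. The isoelastic values in the range \eqref{eq:R} are thus a complete set of monotones for comparing measurements in the sense of (b).

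\section{Summary and outlook}\label{s:end}

For finite experiments with common support and classical side information, we found all additive monotone conditional divergences and the exact conversion rate from separating sources. The description is explicit in the classical theory. In the quantum theory it is given in terms of the unconditional elementary divergences. The single-order divergences of \cite{DHT} characterise long-run preference up to an arbitrarily small fee, while simulation requires mixtures of arbitrarily many orders.

We have not treated entries with different supports, where further elementary divergences appear. Quantum side information is also open. There a conditional experiment is no longer a mixture of unconditional ones, so the reduction in Lemma~\ref{l:form} does not apply.

\appendix

\section{Preordered semirings}\label{a:semi}

Let $S$ be a commutative semiring with a preorder that is preserved by addition and multiplication. We make two assumptions.
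\begin{itemize}
\item[(S1)] There is a surjective homomorphism $\|\cdot\|\colon S\to\R_{>0}^e\cup\{0\}$ with trivial kernel. Comparable elements have equal norm, and elements of equal norm are joined by a chain of comparable elements.
\item[(S2)] There is a \emph{power universal} element $z\ge1$, meaning that $x\le y$ implies $y\le z^jx$ for some $j$.
\end{itemize}
Let $S_1$ be the set of elements of norm $(1,\ldots,1)$. The \emph{test spectrum} consists of two kinds of functions on $S_1$. The first are the functions $\log\Phi/\log\Phi(z)$, where $\Phi$ is an order-preserving or order-reversing homomorphism into $(\R_{\ge0},+,\cdot)$ or $(\R_{\ge0},\max,\cdot)$ with trivial kernel and $\Phi(z)\ne1$. The second are the \emph{derivations}, that is, order-preserving additive maps $\partial\colon S\to\R$ with $\partial(z)=1$ and $\partial(xy)=\partial(x)\|y\|_l+\|x\|_l\partial(y)$ for some $l$.

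\begin{prop}[\emph{Fritz \cite[Prop.~8.5, Thm.~8.6]{Fritz}; Haapasalo \cite[Thms.~3 and 7]{Haap}}]\label{p:fritz}
Assume (S1) and (S2).
\begin{itemize}
\item[(a)] Suppose that every member of the test spectrum is strictly larger at $x\in S_1$ than at $y\in S_1$. Then $xw\ge yw$ for some $w\ne0$, and $z^jx^n\ge z^jy^n$ for some $j$ and all large $n$. If $x$ is power universal, one can take $j=0$.
\item[(b)] The test spectrum is compact under pointwise convergence. Every monotone function $D\colon S_1\to\R$ with $D(xy)=D(x)+D(y)$ is an integral over it against a finite positive Radon measure.
\end{itemize}
\end{prop}

Proposition~\ref{p:elem} is the case where $S$ consists of the tuples and zero, and the norm is the vector of traces. Every classical experiment with distinct entries is power universal among classical tuples \cite[Lemma 12]{FFHT}. It is so among quantum tuples too, because $V_\lambda\succeq P$ for large $\lambda$: on input $k$, prepare the state $[(d+1+\lambda)p^{(k)}-\sum_jp^{(j)}]/\lambda$.

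The classical homomorphisms and derivations are classified in \cite{FFHT}, the latter up to a derivation depending only on the norm, which we subtract. They give the list in Section~\ref{s:prelim}. With $z=V_1$, each member of the quantum test spectrum restricts to a member of the classical one. Rescaling to the normalisation of that list gives $\A$, and \eqref{eq:rules} restates the homomorphism and derivation rules.

\begin{lemma}\label{l:form}
Let $S$ be the convolution semiring of finitely supported positive measures on a commutative monoid. Suppose that its preorder satisfies (S1) and (S2), with the total mass as norm. Then each member of the test spectrum has the form $\sum_gp(g)\delta_{x_g}\mapsto\CE_t[f(x_G)]$, where $t\in[-\infty,\infty]$ and $f(x)$ is its value at $\delta_x$.
\end{lemma}

\begin{proof}
A homomorphism into $(\R_{\ge0},+,\cdot)$ is the identity on scalars, so it equals $\sum_gp(g)\Phi(\delta_{x_g})$. This gives a finite $t\ne0$. A homomorphism into $(\R_{\ge0},\max,\cdot)$ is non-decreasing and multiplicative on positive scalars, with $\Phi(2)=1$. It is therefore $1$ on all of them and equals $\max_g\Phi(\delta_{x_g})$. This gives $t=\pm\infty$. A derivation equals $\sum_gp(g)\partial(\delta_{x_g})+\partial(1)$ on $S_1$, and $\partial(1)=0$. This gives $t=0$.
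\end{proof}

\section{Proofs of main results}

\subsection{Proof of Result~\ref{r:dpi}}\label{a:dpi}

By \eqref{eq:order}, the monotonicity of $D_\mu$, and the tower property, $\DD_{\mu,t}$ is monotone if and only if
\begin{equation}\label{eq:merge}
D_\mu(\bar P)\le\CE_t\big[D_\mu(P_J)\big],\qquad\bar P=\sum_j\omega_jP_j,\quad J\sim\omega,
\end{equation}
for all positive PMFs $\omega$ and all experiments $P_j$ that agree in the entries outside $I$. Throughout, $\infty\cdot0=0$.

\subsubsection*{Sufficiency}

For a PMF $\pi$ write $H(\pi)=D_{\rm KL}(\pi\|\omega)$. The Gibbs variational principle says that $\CE_{-1/\tau}[Z]$ is the minimum of $\E_\pi Z+\tau H(\pi)$ over $\pi$ if $\tau>0$, and the maximum if $\tau<0$.

\begin{lemma}\label{l:merge}
The inequality $\Delta(\bar P)\le\sum_j\pi_j\Delta(P_j)+\tau(\Delta)H(\pi)$ holds for all $\pi$ if $\Delta\notin\A_>$, and for some $\pi$ if $\Delta\in\A_>$.
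\end{lemma}

\begin{proof}
Put $c_{j,k}=\omega_j$ for $k\in I$, and let $(c_{j,k})_j$ be an arbitrary positive PMF for each $k\notin I$. Adding the blocks of $\bigoplus_jc_j\cdot P_j$ gives $\bar P$, so $\Delta(\bar P)\le\Delta(\bigoplus_jc_j\cdot P_j)$.

Suppose first that $\tau=\tau(\Delta)$ is finite and non-zero. As in Sibson's identity \cite{Sibson}, choose $c_{j,k}=\rho_j\propto\omega_je^{-\Delta(P_j)/\tau}$ for $k\notin I$. Then $c_j\cdot P_j=\rho_jy_j$, where $y_j$ is $P_j$ with its informed entries multiplied by $\omega_j/\rho_j$. By \eqref{eq:rules},
\[
\Delta(y_j)=\Delta(P_j)-\tau\log(\omega_j/\rho_j)=\CE_{-1/\tau}[\Delta(P_J)]
\]
for every $j$. In all three cases of \eqref{eq:rules}, $\Delta(\bigoplus_j\rho_jy_j)$ equals this common value. The Gibbs principle gives the claim.

Next take $c_{j,k}=\omega_j$ for all $k$. For $\Delta\in\A_1$ this gives $\Delta(\bar P)\le\sum_j\omega_j\Delta(P_j)$, as required. An element of $\A_>$ with $\tau=0$ is tropical, and we get $\Delta(\bar P)\le\max_j\Delta(P_j)$, again as required.

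Finally let $\tau=0$ and $\Delta\notin\A_>$, so that $b_k=0$ for all $k\in I$. Fix $j$. For $i\ne j$ and $k\notin I$ take $c_{i,k}=\delta$, except that the leader of a tropical $\Delta$ gets $\delta^2$. As $\delta\to0$, the blocks $i\ne j$ drop out of \eqref{eq:rules}. Hence $\Delta(\bar P)\le\Delta(P_j)$ for every $j$.
\end{proof}

In case (A), integrate Lemma~\ref{l:merge} against $\mu$ and minimise over $\pi$. This gives \eqref{eq:merge} at $t=-1/T$, and hence at all larger $t$. In case (B), use the $\pi$ supplied by the single point in $\A_>$. Integration gives
\[
D_\mu(\bar P)\le\E_\pi D_\mu(P_J)+TH(\pi)\le\E_\pi D_\mu(P_J)-H(\pi)/t\le\CE_t[D_\mu(P_J)].
\]

\subsubsection*{Perturbations that depend on the type}

A \emph{frame} is an experiment $x=\bigoplus_{i=1}^Lx_i$ such that the block weights $s^0_i=\Tr x_i^{(k)}$ are the same for all $k\in I$. It assigns to $\Delta\in\A$ a PMF $s(\Delta)$ on the blocks:
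\begin{itemize}
\item if $\Delta$ is temperate, then $s_i\propto e^{\kappa\Delta(x_i)}$;
\item if $\Delta$ is of KL type with leader $l$, then $s_i=\Tr x_i^{(l)}$;
\item if $\Delta$ is tropical, then $s$ is the point mass at the maximiser of $\Delta(x_i)$, provided that this is unique.
\end{itemize}
The frame is \emph{generic} if $s$ is defined $\mu$-almost everywhere. A tensor product of generic frames is a generic frame, and its $s$ is the product of those of the factors.

For $k\in I$ let $v_k>-1$ be a smooth function on the simplex of PMFs on the blocks, with $v_k(s^0)=0$. Let $\hat s$ be the empirical type of $(i_1,\ldots,i_n)$, and let $\E_s$ denote expectation when these indices are drawn independently from $s$. Put
\[
c_k(\hat s)=1+v_k(\hat s)-\E_{s^0}v_k(\hat s)\quad(k\in I),\qquad c_k=1\quad(k\notin I).
\]
These converge uniformly to $1+v_k$ for $k\in I$. For large $n$ we can therefore define
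\[
P_n[v]=\bigoplus_{i_1,\ldots,i_n}c(\hat s)\cdot(x_{i_1}\otimes\cdots\otimes x_{i_n}).
\]
This is an experiment. It is affine in $v$, its entries outside $I$ do not depend on $v$, and $P_n[0]=x^{\otimes n}$.

\begin{lemma}\label{l:local}
For $k\in I$, the product $|b_k|\,\|s(\Delta)-s^0\|_1$ is bounded on $\A$. The differences $\Delta(P_n[v])-n\Delta(x)$ are bounded uniformly in $\Delta$ and large $n$. Wherever $s(\Delta)$ is defined, they converge to
\begin{equation}\label{eq:limit}
\sum_{k\in I}b_k\log\big(1+v_k(s(\Delta))\big)\quad(\Delta\notin\A_1),
\qquad
\Cov_{i\sim s^0}\big(\partial_iv_l(s^0),\Delta(x_i)\big)\quad(\Delta\in\A_1),
\end{equation}
where $l$ is the leader.
\end{lemma}

\begin{proof}
Put $Y=\sum_{k\in I}b_k\log c_k(\hat s)$ and $Z=n\big(\sum_i\hat s_i\Delta(x_i)-\Delta(x)\big)$. By \eqref{eq:rules}, the difference equals
\[
\frac1\kappa\log\E_{s(\Delta)}e^{\kappa Y},\qquad\max_{\hat s}\,(Y+Z),\qquad\E_{s(\Delta)}\big[c_l(Y+Z)\big]
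\]
in the temperate, tropical, and KL cases respectively.

In the temperate case the limit follows from the law of large numbers. In the tropical case $Z\le0$, with equality at $s(\Delta)$. The maximising type is within $O(1/n)$ of $s(\Delta)$, which gives the limit. In the KL case $\E Z=0$. If $l\notin I$, then $c_l=1$ and the law of large numbers applies. If $l\in I$, then $s(\Delta)=s^0$ and $\E[c_lY]\to0$. Moreover,
\[
\E[c_lZ]=n\,\E\Big[v_l(\hat s)\sum_i(\hat s_i-s^0_i)\Delta(x_i)\Big].
\]
Expand $v_l$ at $s^0$ and use $n\E\|\hat s-s^0\|_1^3\to0$. This gives the covariance in \eqref{eq:limit}. The convergence is uniform on $\A_1$, where the numbers $\Delta(x_i)$ are bounded.

Outside $\A_1$ the difference is at most $\max|Y|$ in absolute value. The coefficients $b_k$ with $k\in I$ are bounded, except for temperate $\Delta$ with leader $l\in I$ and $\kappa$ close to $0$. For these, $|b_k|=O(1/|\kappa|)$ and $\|\ua-e_l\|_1=2|\kappa|$, where $e_l$ is the $l$th unit vector. If $\hat x_i$ is the normalised version of $x_i$, then
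\[
e^{\kappa\Delta(x_i)}=e^{\kappa\Delta(\hat x_i)}\prod_k\big(\Tr x_i^{(k)}\big)^{\alpha_k}=s_i^0+O(\kappa),
\]
since $\Delta(\hat x_i)$ is bounded on the compact set $\A$. Thus $s(\Delta)=s^0+O(\kappa)$, which proves the first claim.

Near $(s^0,e_l)$, the function $(s,\ua)\mapsto\E_s\prod_kc_k^{\alpha_k}$ is Lipschitz uniformly in $n$. Indeed, the $c_k$ are uniformly Lipschitz, and samples from $s$ and $s'$ can be coupled so that $\E\|\hat s-\hat s'\|_1\le\|s-s'\|_1$. This function equals $1$ at $(s^0,e_l)$. Hence $\E_{s(\Delta)}e^{\kappa Y}=1+O(\kappa)$, which completes the uniform bound.
\end{proof}

\begin{lemma}\label{l:quad}
Suppose that \eqref{eq:merge} holds with $t>-\infty$. There are Borel sets $\mathfrak B_\delta$, increasing to $\A\setminus\A_1$ up to a null set as $\delta\downarrow0$, with the following properties. Each $\mathfrak B_\delta$ contains all or none of the KL-type elements outside $\A_1$, and the $b_k$ with $k\in I$ are bounded on it. Moreover,
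\begin{equation}\label{eq:quad}
-\int\sum_{k\in I}b_kf_k^2\,d\mu+t\Big(\zeta+\int\sum_{k\in I}b_kf_k\,d\mu\Big)^2\ge0
\end{equation}
for every simple Borel function $f=(f_k)_{k\in I}$ that vanishes outside some $\mathfrak B_\delta$ and is constant on the KL-type elements outside $\A_1$. Here $\zeta\in\R$ is arbitrary if $\mu(\A_1)>0$, and $\zeta=0$ otherwise.
\end{lemma}

\begin{proof}
Write the left side of \eqref{eq:quad} as $L_2+tL_1^2$. Take a generic frame and smooth functions $v_k$ with $v_k(s^0)=0$. Put $f_k=v_k\circ s$, and let $\zeta$ be the integral over $\A_1$ of the covariance in \eqref{eq:limit}. We call $(f,\zeta)$ a \emph{test pair}. Passing to a product frame changes neither $f$ nor $\zeta$, so the test pairs form a vector space.

\emph{Step 1: test pairs satisfy \eqref{eq:quad}.} Apply \eqref{eq:merge} to $P_n[\epsilon v]$ and $P_n[-\epsilon v]$ with equal weights. Their average is $x^{\otimes n}$. Subtract $nD_\mu(x)$ and let $n\to\infty$, using Lemma~\ref{l:local} and dominated convergence. Since $f_k$ and $b_kf_k$ are bounded, we obtain
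\[
0\le\CE_t\big[\pm\epsilon L_1+\tfrac12\epsilon^2L_2+O(\epsilon^3)\big],
\]
where the sign is uniformly random. For finite $t$, the right side is $\frac12\epsilon^2(L_2+tL_1^2)+O(\epsilon^3)$. For $t=\infty$, the inequality shows that $L_1=0$ implies $L_2\ge0$. In both cases \eqref{eq:quad} follows.

\emph{Step 2: limits.} Inequality \eqref{eq:quad} extends to limits of test pairs along which $\zeta$ converges, $f$ converges in measure, and $f_k$ and $b_kf_k$ stay uniformly bounded. For finite $t$ this is bounded convergence. For $t=\infty$, consider a limit with $L_1=0$. If $L_1$ vanishes on all test pairs, then $L_2\ge0$ along the sequence. Otherwise, subtract vanishing multiples of a fixed test pair with $L_1\ne0$ to make $L_1=0$ along the sequence. In either case the limit has $L_2\ge0$. These limits again form a vector space.

\emph{Step 3: test functions separate the spectrum.} Let $\mathcal F$ be the set of all functions $v\circ s$ with a generic frame and any smooth $v$. By taking product frames, $\mathcal F$ is closed under smooth functions of finitely many of its members. Let $\sigma(\mathcal F)$ be the $\mu$-completed $\sigma$-algebra that it generates. Every bounded $\sigma(\mathcal F)$-measurable function is then a limit in measure of a uniformly bounded sequence in $\mathcal F$.

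Consider the frames $\frac12P\oplus\frac12V_\lambda$. Every tropical $\Delta$ has $\Delta(V_\lambda)=\log(1+\lambda)$, so for fixed $P$ these frames are generic for all but countably many $\lambda$. For $P=\mathbf1$ they distinguish the three types: $s(\Delta)$ equals $s^0$ for KL type, is a vertex for tropical type, and is neither for temperate type. On temperate elements they determine $\kappa\Delta(P)$ for all $P$. On tropical elements they determine whether $\Delta(P)>\log(1+\lambda)$, for a dense set of $\lambda$.

Thus each function $\Delta\mapsto\Delta(P)/\Delta(V_1)$ is $\sigma(\mathcal F)$-measurable on the set of non-KL elements. These functions are continuous and separate the points of $\A$. By the Stone--Weierstrass theorem and the regularity of $\mu$, every Borel set of non-KL elements lies in $\sigma(\mathcal F)$.

\emph{Step 4: cutting off near $\A_1$.} Let $c_k=1/2$ for $k\in I$ and $c_k=1/3$ otherwise. For a suitable $\lambda$, the product of the frames $\frac12\mathbf1\oplus\frac12V_\lambda$ and $c\cdot\mathbf1\oplus(1-c)\cdot V_\lambda$ is generic. Its map $s^*$ equals $s^0$ exactly on $\A_1$, and it is constant on the remaining KL-type elements. Put $\mathfrak B_\delta=\{\|s^*-s^0\|_1\ge\delta\}$. By Lemma~\ref{l:local}, the $b_k$ with $k\in I$ are bounded on each such set.

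A function $f$ as in the statement is $\sigma(\mathcal F)$-measurable. Approximate it by members of $\mathcal F$, and multiply these by a smooth function of $s^*$ that is $1$ on $\mathfrak B_\delta$ and $0$ outside $\mathfrak B_{\delta/2}$. This exhibits $(f,0)$ as a limit of test pairs.

Finally, in the frame $\frac12\mathbf1\oplus\frac12V_1$ take $v_k(s)=(s_2-\frac12)\chi\big((s_2-\frac12)/\epsilon\big)$ for all $k\in I$, where $\chi$ is a smooth bump function with $\chi(0)=1$. As $\epsilon\to0$ we have $f\to0$, and $b_kf_k$ stays bounded by Lemma~\ref{l:local}. The number $\zeta=\frac14\int_{\A_1}\Delta(V_1)\,d\mu$ is fixed, and it is positive if $\mu(\A_1)>0$. Linear combinations give all the pairs in the statement.
\end{proof}

\subsubsection*{Necessity}

Assume \eqref{eq:merge}, first with $t>-\infty$.

Suppose that the restriction of $\mu$ to $\A_>$ is not concentrated at one point. Then some $\mathfrak B_\delta\cap\A_>$ contains disjoint Borel sets $C_1,C_2$ of positive measure with constant leaders $l_1,l_2$. For $f=\xi_1e_{l_1}1_{C_1}+\xi_2e_{l_2}1_{C_2}$, the first term of \eqref{eq:quad} is negative whenever $(\xi_1,\xi_2)\ne0$. Some such choice makes the bracket vanish, which is a contradiction.

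Put $C=\mathfrak B_\delta\setminus\A_>$ and $T_C=\int_C\tau\,d\mu$.

Suppose that $\mu(\A_>)=0$. Taking $f_k=1_C$ for all $k\in I$ gives $T_C+tT_C^2\ge0$, so $t\ge-1/T_C$. If $\mu(\A_1)>0$, then $f=0$ and $\zeta=1$ give $t\ge0$. Letting $\delta\to0$ proves (A).

Suppose instead that $\mu$ has mass $m_*>0$ at $\Delta_*\in\A_>$, with leader $l$ and coefficients $b_k$. Put $b'=-\sum_{k\in I\setminus\{l\}}b_k$, so that $0\le b'\le1\le b_l$. For $0\le\theta<1$ define
\[
S_\theta=m_*\frac{(b_l-b'\theta)^2}{b_l-b'\theta^2}>0 .
\]
As $\theta\to1$ we have $S_\theta\to m_*(b_l-b')=-m_*\tau(\Delta_*)$, also when $b_l=b'$. At $\Delta_*$ take $f_l=1/[m_*(b_l-b'\theta)]$ and $f_k=\theta f_l$ for the other $k\in I$. On $C$ take $f_k=\xi$ for all $k\in I$. For small $\delta$, inequality \eqref{eq:quad} becomes
\[
-\frac1{S_\theta}+T_C\xi^2+t(1-T_C\xi+\zeta)^2\ge0 .
\]
This fails for $\xi=0$ and $\zeta=-1$, so $\mu(\A_1)=0$. The choice $\xi=\zeta=0$ gives $t>0$. Minimising over $\xi$ gives $S_\theta\ge T_C+1/t$, including when $t=\infty$. Letting $\theta\to1$ and $\delta\to0$ yields $T\le-1/t$, which is (B).

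If \eqref{eq:merge} holds at $t=-\infty$, it holds at every finite $t$. By what we have just shown, $\mu(\A_>)=0$ and $T=0$, which is (A). \qed

\subsection{Proofs of Results~\ref{r:rate} and \ref{r:all}}\label{a:rate}

The relation $\succeq_I$ is transitive. Given conversions from $G$ to $H$ and from $H$ to $J$, join the couplings into a Markov chain and use the channels $\sum_h\pi(h|g,j)\,T'_{hj}\circ T_{gh}$.

Let $S$ be the semiring of finitely supported positive measures on the monoid of experiments. Order measures of equal mass by Definition~\ref{d:order}. Sums and products of couplings and channels show that this preorder is compatible with both operations. Every $E\in S_1$ satisfies $\mathbf1\preceq_IE\preceq_IV_1^{\otimes j}$ for some $j$. Hence (S1) and (S2) hold with $z=V_1$.

By Lemma~\ref{l:form}, a member of the test spectrum has the form $\CE_t[D(P_G)]$, where $D$ is a divergence with $D(V_1)=1$. By Proposition~\ref{p:elem} and Result~\ref{r:dpi}, it equals $\DD_{\mu,t}$ for an admissible pair. Conversely, every admissible pair with $D_\mu(V_1)=1$ defines a member of the test spectrum, through the formulas in the proof of Lemma~\ref{l:form}. Result~\ref{r:all} now follows from Proposition~\ref{p:fritz}(b). Result~\ref{r:rate}(a) follows from additivity and monotonicity.

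We claim that a separating $E$ is power universal. The experiment $\bigotimes_gP_g$ has $d+1$ distinct entries, so its $d$th tensor power $Q$ has linearly independent entries $q^{(k)}$. Choose a Hermitian matrix $\phi$, diagonal in the classical case, with $\Tr\phi q^{(k)}=k+1$ for $k\in I$ and $\Tr\phi q^{(k)}=0$ otherwise.

In a suitable power of $E$, the experiment $Q$ occurs for one particular sequence of side information. On that sequence, measure with the effects $\frac12\pm\epsilon\phi$ for a small $\epsilon>0$. On all other sequences, output a fair coin. The entries outside $I$ become uniform in every case, so the side information can be forgotten. We obtain a binary experiment in which each informed entry differs from all the other entries.

In one more copy of $E$, forget $G$ and perform an informationally complete measurement. This gives a classical experiment in which the entries outside $I$ are distinct. The product of the two experiments has distinct entries, so one of its powers majorises $V_1$. This proves the claim, and Result~\ref{r:rate}(b) follows from Proposition~\ref{p:fritz}(a).

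For (c), monotonicity and additivity give the upper bound. Since $E$ is power universal, $\DD_{\mu,t}(E)>0$ for all admissible pairs. If $j/i$ is smaller than the infimum in \eqref{eq:rate}, then all inequalities between $E^{\otimes i}$ and $E'^{\otimes j}$ are strict. By (b), $E^{\otimes in}\succeq_IE'^{\otimes jn}$ for large $n$. Discarding surplus copies achieves every rate below $j/i$. \qed

\subsection{Proof of Result~\ref{r:gap}}\label{a:gap}

For $d=1$, the classical set $\A$ is parametrised by $\alpha_0\in[-\infty,\infty]$. Choose disjoint closed intervals $O_1,\ldots,O_{m+1}\subset(0,1)$ and a point $\Delta_i$ in the interior of each.

Apply Lemma~\ref{l:local} with $I=\{0\}$ to the frame $V_1$, whose blocks are its two outcomes. Here $s_1(\Delta)=2^{\alpha_0}/(2^{\alpha_0}+2^{1-\alpha_0})$, which is defined everywhere and strictly increasing. We can therefore choose perturbations $v^{(i)}$ such that the limit \eqref{eq:limit} is a continuous function $\varphi_i$, supported in $O_i$, with $\varphi_i(\Delta_i)=-1$.

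Let $U$ be a power of $V_1$ with $1\le\Delta(U)\le M$ on $\A$. Fix a rational $\epsilon>0$ with $(m+1)(1+M)\epsilon<1$. Bounded pointwise convergence implies weak convergence in $C(\A)$. By Mazur's lemma, rational convex combinations of the differences in Lemma~\ref{l:local} approximate $\varphi_i$ uniformly. Clear the denominators by taking tensor products. We get experiments $A_i,B_i$ and an integer $N$, with $\epsilon N$ an integer, such that
\[
|\Delta(A_i)-\Delta(B_i)-N\varphi_i(\Delta)|\le\epsilon N\qquad(\Delta\in\A).
\]
Set
\[
Q=\bigotimes_jB_j,\qquad P_i=A_i\otimes U^{\otimes\epsilon N}\otimes\bigotimes_{j\ne i}B_j,\qquad D=\sum_j\Delta_j .
\]
Then $\Delta(P_i)\ge\Delta(Q)$ for $\Delta\notin O_i$, whereas
\[
D(P_i)-D(Q)\le-N+(m+1)(1+M)\epsilon N<0\qquad\text{for every }i.
\]

Let $E$ be $P_i^{\otimes n}$ with probability $\delta$ for each $i$, and $\mathbf1$ otherwise. Let $E'$ be $Q^{\otimes n}$ with probability $\delta$, and $\mathbf1$ otherwise. To give all components the same reference, replace each pair $(p,r)$ by $(p\otimes r',r\otimes r')$, where $r'$ is the product of the references of the other components, and reorder the factors. This changes no divergence.

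A measure $\mu$ supported on at most $m$ points misses some $O_i$. For that $i$ we have $D_\mu(P_i)\ge D_\mu(Q)$. Since $D_\mu\ge0$, its value under $E$ stochastically dominates its value under $E'$. This proves (a).

The pair $\mu=\sum_j\delta_{\Delta_j}$, $t=1$ is admissible for every $I$, by (A). Hence
\[
r(E\to E')\le\frac{\DD_{\mu,1}(E)}{\DD_{\mu,1}(E')}\ \xrightarrow{\ \delta\to0\ }\ \frac{\sum_i\big(e^{nD(P_i)}-1\big)}{e^{nD(Q)}-1}.
\]
The right side tends to $0$ as $n\to\infty$. Choosing first $n$ and then $\delta$ proves (b). \qed

\subsection{Proof of Result~\ref{r:bet}}\label{a:bet}

For $t\in[-\infty,1]$ and a PMF $\gamma$ on $\{1,\ldots,d\}$, let
\[
v_{t,\gamma}(\GG)=\sup_{\vec B}\CE_t\Big[\sum_k\gamma_k\log W_k\Big].
\]
With $1-R_k=t\gamma_k$ this is $\log w^{\rm ICE}_\uR$, and the vectors in \eqref{eq:R} give a dense set of pairs $(t,\gamma)$.

We need two properties of $v_{t,\gamma}$. First, it is additive. Indeed, a bet on two races factors into a bet on the first and a conditional bet on the second, and the tower property applies. Second, it is continuous in $(t,\gamma)$. Since $\sum_x\prod_kB^{(k)}(x|g)^{\gamma_k}\le1$, the $d$ bets may be taken equal. Then $e^{v_{t,\gamma}}$ is the maximum, over a compact set of bets $B$, of the power mean of order $t$ of $B\prod_k(o^{(k)})^{\gamma_k}$, and this mean is jointly continuous.

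\emph{(b) implies (a).} For $t<0$ or $0<t<1$, the function $t^{-1}\prod_kw_k^{t\gamma_k}$ belongs to $\mathcal U$. By additivity, (b) gives $v_{t,\gamma}(\GG)\ge v_{t,\gamma}(\GG')+\log(1-\epsilon)$. Now let $\epsilon\to0$.

\emph{(a) implies (b).} Let $S$ be the semiring of finitely supported positive measures on the monoid of games without side information. A game with side information is an element of $S_1$. Extend $U_u$ linearly, and write $\GG\ge\GG'$ if $U_u(\GG)\ge U_u(\GG')$ for all $u\in\mathcal U$. Constant utilities force equal masses.

This preorder is compatible with sums. For products, let $\mathsf F$ be a game without side information, and let $\tilde u(\vec w)$ be the optimal expected utility in $\mathsf F$ with initial wealth vector $\vec w$. Then $\tilde u\in\mathcal U$ and $U_u(\GG\otimes\mathsf F)=U_{\tilde u}(\GG)$. The general case follows by linearity.

Write $[\vec w]$ for the one-horse game with odds $\vec w$. For a random wealth vector $\vec W$, write $[\vec W]$ for the corresponding mixture of one-horse games. The element $z=[(2,\ldots,2)]$ is invertible, and each element of $S_1$ lies between $z^{-j}$ and $z^j$ for some $j$. So (S1) and (S2) hold.

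Let $\mathcal V$ be a member of the test spectrum, rescaled so that $\mathcal V(z)=\log2$. On one-horse games it is additive and monotone, so $\mathcal V([\vec w])=\sum_k\gamma_k\log w_k$ for a PMF $\gamma$. By Lemma~\ref{l:form},
\[
\mathcal V([\vec W])=\CE_t\Big[\sum_k\gamma_k\log W_k\Big]
\]
for some $t$. Jensen's inequality gives $[\E\vec W]\ge[\vec W]$. Applied to a non-constant $\vec W$ with equal coordinates, this forces $t\le1$.

We show that $\mathcal V=v_{t,\gamma}$. Both are $\CE_t$-averages over the side information, so it suffices to consider a game $\GG$ without side information. The wealth $\vec W$ of any strategy satisfies $\GG\ge[\vec W]$, and hence $\mathcal V(\GG)\ge v_{t,\gamma}(\GG)$.

For the reverse inequality we use a strategy based on types, in the spirit of the universal strategy of \cite{BLP}. In $\GG^{\otimes n}$, averaging the bets over permutations of the races cannot lower a concave expected utility. A permutation-invariant bet on $x^n$ is at most $1/|\mathcal T(x^n)|$, where $\mathcal T(x^n)$ is the type class. Therefore $\GG^{\otimes n}\le[\vec W^*]$, where
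\[
W^*_k=\frac{\prod_io^{(k)}(X_i)}{|\mathcal T(X^n)|}.
\]
If $N_n$ is the number of types, the bets $1/(N_n|\mathcal T(x^n)|)$ produce the wealth $\vec W^*/N_n$. Thus
\[
n\mathcal V(\GG)\le\mathcal V([\vec W^*])\le v_{t,\gamma}(\GG^{\otimes n})+\log N_n=n\,v_{t,\gamma}(\GG)+O(\log n),
\]
which proves $\mathcal V=v_{t,\gamma}$.

By (a) and continuity, $v_{t,\gamma}(\GG)\ge v_{t,\gamma}(\GG')>v_{t,\gamma}(\GG'_\epsilon)$ for all $(t,\gamma)$. Proposition~\ref{p:fritz}(a) gives $z^j\GG^{\otimes n}\ge z^j(\GG'_\epsilon)^{\otimes n}$ for all large $n$. Multiplying by $z^{-j}$ proves (b). \qed

\end{document}
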